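# A Perceptron-Style Proof of Convergence to the Robust Max-margin Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training is a standard way to protect a model against perturbations of its input, so it matters which model this training selects. For linear binary classification, the main theorem of Salehi and Hassibi states that gradient descent on the worst-case loss converges in direction to the Robust Max-margin (RM) classifier. We give a short proof that consists of one scalar inequality and the two estimates of the classical perceptron argument. It uses no convexity, descent lemma, dual variables or asymptotic expansion, and it applies to every dataset that admits an RM classifier. The original statement omits a standard condition on the left tail of the loss, automatic for convex losses, and can fail without it. Our proof covers every instance in which the original conclusion is true.

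## I. Introduction

On separable data, a loss such as the logistic loss has no minimizer, and the learned classifier depends on the training algorithm. Soudry et al. [1] showed that gradient descent (GD) selects the max-margin classifier. Adversarial versions of the question were studied in [2], [3], [4]. Salehi and Hassibi [5] let each data point have its own perturbation radius and identified the limiting direction as the Robust Max-margin (RM) classifier.

The argument of [5] follows [1]. It uses a Hessian bound and a descent lemma to control the gradients. It then builds a candidate trajectory from the dual variables of a generic dataset and bounds the distance from the iterates to that trajectory. The central estimate, [5, Lemma 5], is stated without proof.

Shorter routes are known for convex losses. The closest to ours is that of Ji, Dudík, Schapire and Telgarsky [6] for unperturbed data (see also [7]). Under a sufficient-decrease condition, they show that the loss tends to its infimum. They then use convexity and the regularization path to compare the growth of the norm with the progress in the limiting direction. Yang et al. [8] compare the iterates of normalized mirror descent with a point on the max-margin ray, again by convexity. Recently, Feng and Paudice [9] obtained sharp rates for $\ell_\infty$-adversarial logistic regression at any step size, using convexity, moving comparison points, and bounds on cumulative losses and squared steps. The theorem of [5] allows nonconvex losses, to which these arguments do not apply.

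We also compare norm with progress, an idea that goes back to Novikoff [10] and is known to give the maximum margin for variants of the perceptron [11], [12]. However, we never examine the value of the loss. We expand the squared norm of the next iterate and bound the first-order and second-order terms together, by a single scalar inequality. There is then no need to show first that the loss decreases, that the data become correctly classified, or that the squared steps are summable.

Section II fixes notation, Section III describes the problem, and Section IV states the results. Sections V and VI contain the entire proof of the main theorem. Section VII is a supplement that recovers the logarithmic rate mentioned in [5, Remark 2].

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\sigma_{\max}$ for the largest singular value, and $z_+=\max(z,0)$. The data are $(\mathbf x_i,y_i)\in\mathbb R^p\times\{\pm1\}$ for $1\le i\le n$. We put $\bar{\mathbf x}_i=y_i\mathbf x_i$, and $\mathbf X$ is the matrix with rows $\mathbf x_i^T$. Constants may depend on anything except the iteration number $t$.

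### B. Background: the perceptron argument

For a unit vector $\mathbf u$ and any $\mathbf w\ne\mathbf 0$,

$$\Big\|\frac{\mathbf w}{\|\mathbf w\|}-\mathbf u\Big\|^2=2-2\,\frac{\mathbf u^T\mathbf w}{\|\mathbf w\|}.\tag{1}$$

Novikoff's method bounds $\mathbf u^T\mathbf w_t$ from below and $\|\mathbf w_t\|$ from above. If the two bounds agree to leading order, (1) gives convergence in direction.

## III. Adversarial Training of a Linear Classifier

An adversary may move $\mathbf x_i$ by a vector of norm at most $\epsilon_i\ge0$. Let $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_n)^T$. For a decreasing loss $\ell$, the worst-case margins and the worst-case loss are

$$m_i(\mathbf w)=\bar{\mathbf x}_i^T\mathbf w-\epsilon_i\|\mathbf w\|,\qquad \mathcal L_{\boldsymbol\epsilon}(\mathbf w)=\sum_{i=1}^n\ell\big(m_i(\mathbf w)\big).$$

Write $q=-\ell'$, $m_{i,t}=m_i(\mathbf w_t)$ and $q_{i,t}=q(m_{i,t})$. From an arbitrary $\mathbf w_0$, GD on $\mathcal L_{\boldsymbol\epsilon}$ with step size $\eta>0$ is

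$$\mathbf w_{t+1}=\mathbf w_t+\mathbf d_t,\qquad \mathbf d_t=\eta\sum_{i=1}^n q_{i,t}\,(\bar{\mathbf x}_i-\epsilon_i\mathbf v_t),\tag{2}$$

where $\mathbf v_t=\mathbf w_t/\|\mathbf w_t\|$. If $\mathbf w_t=\mathbf 0$, where the norm is not differentiable, we allow any $\mathbf v_t$ with $\|\mathbf v_t\|\le1$.

## IV. Main Results

### A. The RM Classifier

The RM classifier of [5] is

$$\mathbf w_{RM}=\arg\min\{\|\mathbf w\|:\ m_i(\mathbf w)\ge1\text{ for all }i\}.\tag{3}$$

As in [5], we assume that it exists. Put $\gamma=1/\|\mathbf w_{RM}\|$ and $\mathbf u=\gamma\,\mathbf w_{RM}$. The main proof needs only two facts:

$$\min_i m_i(\mathbf u)\ge\gamma,\qquad \min_i m_i(\mathbf w)\le\gamma\|\mathbf w\|\quad\text{for all }\mathbf w.\tag{4}$$

The first follows from the positive homogeneity of $m_i$. For the second, if $\mu=\min_i m_i(\mathbf w)$ is positive, then $\mathbf w/\mu$ is feasible in (3), so $\|\mathbf w\|/\mu\ge1/\gamma$.

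### B. Convergence of the Iterates

**Assumption 1.** The function $q=-\ell'$ is positive and $\beta$-Lipschitz. For some $a>0$, the product $e^{az}q(z)$ has a finite positive limit as $z\to+\infty$.

Every loss in [5, Theorem 1] satisfies this assumption. There $\ell$ is $\beta$-smooth, "decreasing" is used in the sense $\ell'<0$, and the tight exponential tail requires the same limit with an exponentially small error.

**Assumption 2.** At least one of the following holds:

- (a) $\limsup_{z\to-\infty}\ell'(z)<0$;
- (b) the margins $m_{i,t}$ are bounded below.

Condition (a) is among the hypotheses of [1]. It holds for every convex loss satisfying Assumption 1, including the logistic loss, and it requires no information about the iterates. We include (b) so that Assumption 2 is also necessary for convergence.

Let $I=\mathbb R$ in case (a). Otherwise, let $I$ be a closed half-line containing $[0,\infty)$ and all the $m_{i,t}$. Since $q$ is continuous and positive, the assumptions give constants $c_1,c_2>0$ with

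$$q(z)\ge c_1e^{-az_+}\quad(z\in I),\qquad q(z)\le c_2e^{-az}\quad(z\ge0).\tag{5}$$

It is a familiar fact that an average weighted by $e^{-z_i}$ exceeds $\min_i z_i$ by at most a constant. The following variant has an extra term, which will absorb the squared length of the step.

**Lemma 1.** *Under Assumptions 1 and 2, there is a constant $C$ such that, whenever $M\ge0$, $z_1,\dots,z_n\in I$ and $\min_i z_i\le M$,*

$$\text{(i)}\ \ \sum_i q(z_i)\ge c_1e^{-aM},\qquad\quad \text{(ii)}\ \ \sum_i q(z_i)\Big(z_i+\frac{q(z_i)}{\beta}\Big)\le(M+C)\sum_i q(z_i).$$

**Theorem 1.** *Suppose that Assumption 1 holds, that $\mathbf w_{RM}$ exists, and that*

$$0<\eta\le\frac{2}{\beta K^2},\qquad K:=\sigma_{\max}(\mathbf X)+\|\boldsymbol\epsilon\|.$$

*Under Assumption 2, the iterates (2) satisfy*

$$\lim_{t\to\infty}\Big\|\frac{\mathbf w_t}{\|\mathbf w_t\|}-\frac{\mathbf w_{RM}}{\|\mathbf w_{RM}\|}\Big\|=0.\tag{6}$$

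*Conversely, (6) implies Assumption 2.*

**Remark 1.** Theorem 1 covers the whole step-size range of [5, Theorem 1] and has no exceptional set of datasets. Assumption 2 is not stated in [5], but it is used tacitly in the proof of Lemma 3 there, where $\ell'(m_{i,t})\to0$ is taken to imply $m_{i,t}\to+\infty$. By the converse above, it excludes no case in which (6) holds. The following example shows that it cannot be dropped, even for almost every dataset.

Take $\ell(z)=1/(1+e^z)$, which meets all the conditions printed in [5]. Here $q(z)=e^{-z}(1+e^{-z})^{-2}$ lies between $\frac14e^{-|z|}$ and $e^{-|z|}$. Let $\boldsymbol\epsilon=\mathbf 0$, $\bar{\mathbf x}_1=(1,0)$, $\bar{\mathbf x}_2=(-2,1)$ and $\mathbf w_0=(1,-4)$. Then $\mathbf w_0$ lies in the region

$$\{\mathbf w:\ m_1(\mathbf w)>0,\ \ m_1(\mathbf w)+m_2(\mathbf w)<-4\}.$$

In this region $q_{2,t}\le4e^{-4}q_{1,t}<q_{1,t}/10$. A step changes $m_1$ by $\eta(q_{1,t}-2q_{2,t})>0$ and changes $m_1+m_2$ by $\eta(3q_{2,t}-q_{1,t})<0$. The iterates therefore stay in the region and always misclassify the second point. So (6) fails for every $\eta>0$, although $\mathbf w_{RM}$ exists. The signs of both increments persist under small changes of $\bar{\mathbf x}_1,\bar{\mathbf x}_2$, so the failure occurs on an open set of datasets.

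**Remark 2.** If $q$ is bounded, as for the logistic loss, the same proof works for every $\eta>0$. Replace $1/\beta$ by $\eta K^2/2$ in Lemma 1(ii) and Section VI, and replace $c_2/\beta$ by $(\eta K^2/2)\sup q$ in Section V.

Applying Lemma 1 a second time gives the finer asymptotics asserted in the proof in [5].

**Proposition 1.** *Fix the labels and $\boldsymbol\epsilon$. For all $\mathbf X$ outside a set of measure zero, the hypotheses of Theorem 1, including Assumption 2, imply*

$$\mathbf w_t=\frac{\log t}{a}\,\mathbf w_{RM}+O(1).$$

*In particular, the distance in (6) is $O(1/\log t)$.*

## V. Proof of Lemma 1

Part (i) is the lower bound in (5), applied to the smallest $z_i$.

For (ii), we have $q(z)\le c_2$ when $z\ge0$, and the Lipschitz condition gives $q(z)\le c_2-\beta z$ when $z<0$. Hence, for every $z$,

$$z+\frac{q(z)}\beta\le z_++\frac{c_2}\beta\le M+\frac{c_2}\beta+(z-M)_+.\tag{7}$$

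If $z_i>M$, then (5), the inequality $xe^{-ax}\le1/a$ and part (i) give

$$q(z_i)(z_i-M)\le\frac{c_2}{a}\,e^{-aM}\le\frac{c_2}{ac_1}\sum_j q(z_j).$$

Multiply (7) at $z=z_i$ by $q(z_i)$ and sum over $i$. This proves (ii) with $C=c_2/\beta+nc_2/(ac_1)$. ∎

## VI. Proof of Theorem 1

Put $r_t=\|\mathbf w_t\|$, $s_t=\eta\sum_i q_{i,t}$ and $S_t=\sum_{k<t}s_k$. Since $\mathbf u^T(\bar{\mathbf x}_i-\epsilon_i\mathbf v_t)\ge m_i(\mathbf u)\ge\gamma$, the update (2) satisfies

$$\mathbf u^T\mathbf d_t\ge\gamma s_t,\qquad\text{so}\qquad \mathbf u^T\mathbf w_t\ge\mathbf u^T\mathbf w_0+\gamma S_t.\tag{8}$$

Next we bound the norm. From (2) we have $\mathbf w_t^T\mathbf d_t=\eta\sum_i q_{i,t}m_{i,t}$. The triangle and Cauchy–Schwarz inequalities and the bound on $\eta$ give

$$\|\mathbf d_t\|^2\le\eta^2K^2\sum_i q_{i,t}^2\le\frac{2\eta}\beta\sum_i q_{i,t}^2.\tag{9}$$

By (4), Lemma 1 applies to the margins $m_{i,t}$ with $M=\gamma r_t$. Expanding $\|\mathbf w_t+\mathbf d_t\|^2$, we get

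$$r_{t+1}^2\le r_t^2+2\eta\sum_i q_{i,t}\Big(m_{i,t}+\frac{q_{i,t}}\beta\Big)\le r_t^2+2(\gamma r_t+C)s_t.\tag{10}$$

If $S_t$ were bounded, then $r_t$ would be bounded, because $\|\mathbf d_t\|\le Ks_t$ by (9). Lemma 1(i) would then bound $s_t$ away from zero, a contradiction. Thus $S_t\to\infty$, and $r_t\to\infty$ by (8).

Fix $\delta>0$. For all large $t$ we have $C\le\delta r_t$, and (10) gives $r_{t+1}\le r_t+(\gamma+\delta)s_t$. Summing, we obtain $r_t\le(\gamma+\delta)S_t+O(1)$. Together with (8), this yields

$$\liminf_{t\to\infty}\frac{\mathbf u^T\mathbf w_t}{\|\mathbf w_t\|}\ge\frac{\gamma}{\gamma+\delta}.$$

Letting $\delta\to0$ and using (1) proves (6).

Conversely, (6) implies $m_{i,t}/r_t\to m_i(\mathbf u)>0$. All margins are then eventually positive, so Assumption 2(b) holds. ∎

## VII. Proof of Proposition 1

This section is not needed for Theorem 1. Generic positivity of the dual variables comes from [1], and its use to confine the component orthogonal to $\mathbf u$ follows [13], [3], [14].

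*Generic datasets.* Let $A=\{i:m_i(\mathbf u)=\gamma\}$. With objective $\frac12\|\mathbf w\|^2$, problem (3) is a convex program, and $2\mathbf w_{RM}$ is strictly feasible. The KKT conditions give

$$\mathbf w_{RM}=\sum_{i\in A}\alpha_i(\bar{\mathbf x}_i-\epsilon_i\mathbf u),\qquad\alpha_i\ge0.$$

If $\alpha_j=0$ for some $j\in A$, then $\mathbf w_{RM}$ is also the unique solution of the program without constraint $j$. That solution does not depend on $\mathbf x_j$. Once the other points are fixed, the equation $m_j(\mathbf w_{RM})=1$ therefore confines $\mathbf x_j$ to a hyperplane. By Fubini's theorem such datasets have measure zero, so we may assume $\alpha_i>0$ for all $i\in A$.

Let $V$ be the span of the projections of the $\bar{\mathbf x}_i$, $i\in A$, onto $\mathbf u^\perp$. For nonzero $\mathbf b\in V$, the numbers $\bar{\mathbf x}_i^T\mathbf b$, $i\in A$, are not all zero, and $\sum_{i\in A}\alpha_i\bar{\mathbf x}_i^T\mathbf b=0$. Hence one of them is negative. By compactness, there is $\kappa>0$ with

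$$\min_{i\in A}\bar{\mathbf x}_i^T\mathbf b\le-\kappa\|\mathbf b\|\qquad(\mathbf b\in V).$$

Decompose $\mathbf w_t=h_t\mathbf u+\mathbf b_t+\mathbf f_t$, where $\mathbf b_t\in V$ and $\mathbf f_t$ is orthogonal to both $\mathbf u$ and $V$. Then

$$m_{i,t}=h_t\,m_i(\mathbf u)+\bar{\mathbf x}_i^T(\mathbf b_t+\mathbf f_t)-\epsilon_i(r_t-h_t).\tag{11}$$

Since $r_t\ge h_t$, and $\bar{\mathbf x}_i^T\mathbf f_t=0$ for $i\in A$, it follows that

$$\min_i m_{i,t}\le M_t:=\gamma h_t-\kappa\|\mathbf b_t\|.$$

Section VI shows that $h_t\to\infty$ and $\mathbf w_t/h_t\to\mathbf u$. Thus $\|\mathbf b_t\|=o(h_t)$, $m_{i,t}/h_t\to m_i(\mathbf u)$ and $s_t\to0$. From now on $t$ is large, so that $M_t\ge0$.

*The component $\mathbf f_t$.* By (8) and Lemma 1(i), we have $h_{t+1}-h_t\ge\gamma\eta c_1e^{-a\gamma h_t}$. Using $e^x\ge1+x$, we get

$$e^{a\gamma h_{t+1}}-e^{a\gamma h_t}\ge a\gamma^2\eta c_1,\tag{12}$$

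so $e^{-a\gamma h_t}=O(1/t)$. Choose $\theta>1$ with $m_i(\mathbf u)>\theta\gamma$ for all $i\notin A$. For these indices, (5) gives $q_{i,t}=O(t^{-\theta})$. Projecting (2), we obtain

$$\mathbf f_{t+1}=\Big(1-\frac{\eta}{r_t}\sum_i\epsilon_iq_{i,t}\Big)\mathbf f_t+O(t^{-\theta}).$$

The factor in parentheses eventually lies in $[0,1]$ and the errors are summable, so $\mathbf f_t$ is bounded.

*The component $\mathbf b_t$.* We now have

$$r_t-h_t=\frac{\|\mathbf b_t\|^2+\|\mathbf f_t\|^2}{r_t+h_t}=o(1)\,\|\mathbf b_t\|+O(1).$$

By (11) and $\mathbf b_t^T\mathbf v_t\ge0$, there is a constant $C'$ such that, for all $i$ and all large $t$,

$$\mathbf b_t^T(\bar{\mathbf x}_i-\epsilon_i\mathbf v_t)\le\bar{\mathbf x}_i^T\mathbf b_t\le m_{i,t}-\gamma h_t+\frac\kappa2\|\mathbf b_t\|+C'.$$

Combining this with (9) and Lemma 1(ii) for $M=M_t$ gives

$$\|\mathbf b_{t+1}\|^2-\|\mathbf b_t\|^2\le2\mathbf b_t^T\mathbf d_t+\|\mathbf d_t\|^2\le2s_t\Big(C+C'-\frac\kappa2\|\mathbf b_t\|\Big).$$

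So $\|\mathbf b_t\|$ cannot increase while it exceeds $2(C+C')/\kappa$. Its increments are at most $Ks_t\to0$, and hence it is bounded.

*The component $h_t$.* Equation (11) now gives $m_{i,t}\ge\gamma h_t-O(1)$ for all $i$. By (5), $h_{t+1}-h_t\le Ks_t=O(e^{-a\gamma h_t})$, so the increments in (12) are also bounded above. Therefore $a\gamma h_t=\log t+O(1)$. Since $\mathbf u=\gamma\mathbf w_{RM}$, the proposition follows. ∎
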